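# A short proof of the derivative-free ANOVA surrogate theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboni's derivative-free emulators rest on one theorem: a weighted mean of randomly perturbed model runs reproduces the centered model up to an error $\mathcal O(\|\mathbf h\|^{2\alpha})$. The known proof first approximates all cross-partial derivatives, and then integrates them back through the derivative-based ANOVA expansion. We show that these two operations cancel exactly, one coordinate at a time. The theorem then follows from Lagrange interpolation and inclusion–exclusion. The proof is self-contained, allows arbitrary unequal bandwidths, and uses $2\alpha$ derivatives in dimension $d$ instead of $d+2\alpha$. It also identifies the best possible order $\alpha$.

## 1. Introduction

An emulator replaces a costly model $f:\mathbb R^d\to\mathbb R$ by a formula that is cheap to evaluate. Lamboni [1] builds emulators from runs of $f$ at points $\mathbf X'+\beta_\ell\mathbf h\mathbf V$, where $\mathbf X'$ is a random input, $\mathbf V$ a random perturbation and $\mathbf h$ a vector of bandwidths. The central result is [1, Theorem 1]. It asserts that, for distinct nodes $\beta_1,\dots,\beta_L$ and sufficiently smooth $f$, expansion (5) below holds with suitable coefficients and some $\alpha\in\{1,\dots,L\}$.

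The only proof we know is that of [1, Appendix B], which builds on the derivative estimators of [3]. A multi-index Taylor expansion, carried to order $d+2\alpha$, isolates the cross-partial derivatives of $f$. The derivative-based (Db) ANOVA expansion of [2] recovers $f$ from those derivatives. The coefficients come from the invertibility of generalized Vandermonde matrices. Thus $f$ is differentiated up to $d$ times and then integrated as many times. Our proof cancels these two steps before making any approximation, so no cross-partial derivative has to be estimated.

The tools are classical. Identity (1) below is the univariate case of the expansion in [2], and identity (2) is the zero-bias transformation of Goldstein and Reinert [4]. Reading the mean of a random difference as the exact derivative of a smoothed function is standard in derivative-free optimization [5, 6]; see [7, Lemma C.2] for a recent multi-point version. The inclusion–exclusion form of ANOVA goes back to Hoeffding [8] (see also [9]), and our coefficients are those of Richardson extrapolation. We prove what we need of each. The contributions of this note are:

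- an exact formula for each term of the surrogate, which requires no smoothness;
- a short proof of [1, Theorem 1] from that formula, at every attainable order;
- bias and variance bounds that follow in a few lines.

Section 2 states the exact formula. Section 3 states the theorem and its consequences, and Section 4 concludes. The whole proof of the theorem is in Appendices A–C.

## General notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf h\mathbf v:=(h_1v_1,\dots,h_dv_d)$, with $\mathbf h\in(0,1]^d$. The letters $u,w$ denote subsets of $\{1,\dots,d\}$, and $\sim u$ is the complement of $u$. The vector $(\mathbf a_u,\mathbf b_{\sim u})$ agrees with $\mathbf a$ on $u$ and with $\mathbf b$ elsewhere. The point $\mathbf x$ at which $f$ is emulated is fixed.

## 2. An exact formula for the terms of the surrogate

We work in the setting of [1].

**Assumption (A1).** The variables $X_1',\dots,X_d',V_1,\dots,V_d$ are independent. Each $X'_k$ has a distribution function $G_k$ and a density $g_k$, which is positive almost everywhere on an interval containing $x_k$ and zero elsewhere. Each $V_k$ has finite moments of all orders, vanishing odd moments, and variance $\sigma^2>0$.

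The interval condition is already needed for the Db-ANOVA expansion used in [1], which fails for $f(y)=y$ when $X'$ is uniform on $(0,1)\cup(2,3)$ and $x=1/2$.

Define the weights
$$
E_k:=\frac{G_k(X_k')-\mathbf 1_{[X_k'\ge x_k]}}{g_k(X_k')},\qquad
R_k:=\frac{E_kV_k}{h_k\sigma^2},\qquad
R_w:=\prod_{k\in w}R_k .
$$
The first lemma says that $E_k$ integrates and $V_k$ differentiates.

**Lemma 1.** *Assume (A1). If $\psi$ is absolutely continuous and $\psi'\in L^1(\mathbb R)$, then*
$$
\mathbb E[E_k\,\psi'(X_k')]=\psi(x_k)-\mathbb E[\psi(X_k')].\tag{1}
$$
*Moreover, there is a variable $V_k^*$ with a density, finite moments and vanishing odd moments such that, for every Lipschitz or polynomial $\psi$,*
$$
\mathbb E[V_k\,\psi(V_k)]=\sigma^2\,\mathbb E[\psi'(V_k^*)].\tag{2}
$$

*Proof.* See Appendix A. $\square$

Take $V_1^*,\dots,V_d^*$ independent of each other and of $(\mathbf X',\mathbf V)$, and put
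$$
\mathbf V^w:=(\mathbf V^*_w,\mathbf V_{\sim w}),\qquad \mathbf Y^u:=(\mathbf x_u,\mathbf X'_{\sim u}).
$$
Since $R_k$ contains both weights, the integration and the differentiation cancel, and only values of $f$ remain.

**Lemma 2.** *Assume (A1). For every $t\in\mathbb R$, every $w\neq\emptyset$ and every Borel function $f$ for which the expectations below exist,*
$$
\mathbb E\big[f(\mathbf X'+t\mathbf h\mathbf V)\,R_w\big]
=t^{|w|}\sum_{u\subseteq w}(-1)^{|w|-|u|}\,\mathbb E\big[f(\mathbf Y^u+t\mathbf h\mathbf V^w)\big].\tag{3}
$$

*Proof.* See Appendix B. $\square$

At $t=0$, the sum in (3) is the usual ANOVA component
$$
f_w(\mathbf x):=\sum_{u\subseteq w}(-1)^{|w|-|u|}\,\mathbb E[f(\mathbf Y^u)].
$$
It therefore remains to extrapolate to $t=0$.

## 3. Derivative-free surrogates and emulators

### 3.1. The surrogate theorem

Theorem 1 of [1] leaves the required smoothness unspecified. The following condition suffices.

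**Definition 1.** Given an integer $n\ge1$, a function $f$ is *$n$-smooth* if there are $M,\kappa\ge0$ with $\mathbb E\|\mathbf X'\|^\kappa<\infty$, and polynomials $T_{\mathbf y}$ of degree less than $n$, such that for all $\mathbf y,\mathbf z\in\mathbb R^d$,
$$
|f(\mathbf y)|\le M(1+\|\mathbf y\|)^\kappa,\qquad
|f(\mathbf y+\mathbf z)-T_{\mathbf y}(\mathbf z)|\le M(1+\|\mathbf y\|+\|\mathbf z\|)^\kappa\|\mathbf z\|^n .
$$

As in [1], let $\mathcal H_0$ be the class of bounded functions, and $\mathcal H_n$ the Hölder class on which the Taylor remainder is at most $M_n\|\mathbf z\|^n$. The case $\kappa=0$ covers $\mathcal H_0\cap\mathcal H_n$. When $\mathbf X'$ has all moments, Definition 1 also covers every $C^n$ function whose derivatives grow at most polynomially.

For the surrogate to be defined, the variables $f(\mathbf X'+\beta_\ell\mathbf h\mathbf V)R_w$ are taken to be integrable, as they implicitly are in [1]. This is automatic if $\mathbb E\|\mathbf X'\|^{\kappa+1}<\infty$, because
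$$
\mathbb E\big[(1+|X_k'|)^\kappa|E_k|\big]=\mathbb E\Big|\int_{x_k}^{X_k'}(1+|y|)^\kappa\,dy\Big| .
$$

Let $f^c(\mathbf x):=f(\mathbf x)-\mathbb E[f(\mathbf X')]$, and let $\mathbf e_p(\mathbf R):=\sum_{|w|=p}R_w$ be the $p$th elementary symmetric polynomial of the weights. Given distinct reals $\beta_1,\dots,\beta_L$, let $m$ be the number of distinct nonzero values among $\beta_1^2,\dots,\beta_L^2$.

**Theorem 1.** *Assume (A1) and let $\alpha\in\{1,\dots,m\}$. There are real coefficients $C_\ell^{(p)}$ such that, for $p=1,\dots,d$,*
$$
\sum_{\ell=1}^LC_\ell^{(p)}\beta_\ell^{\,p}\,P(\beta_\ell^2)=P(0)\quad\text{for every polynomial $P$ of degree less than }\alpha.\tag{4}
$$
*For any such coefficients and any $2\alpha$-smooth $f$, uniformly in $\mathbf h\in(0,1]^d$,*
$$
f^c(\mathbf x)=\sum_{\ell=1}^L\sum_{p=1}^dC_\ell^{(p)}\,
\mathbb E\big[f(\mathbf X'+\beta_\ell\mathbf h\mathbf V)\,\mathbf e_p(\mathbf R)\big]+\mathcal O\big(\|\mathbf h\|^{2\alpha}\big).\tag{5}
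$$

*Proof.* See Appendix C. $\square$

We have $m\ge1$ unless $L=1$ and $\beta_1=0$. That case must be excluded in [1] as well, since the double sum in (5) then vanishes. Hence Theorem 1 contains [1, Theorem 1].

Condition (4) is equivalent to $\sum_\ell C_\ell^{(p)}\beta_\ell^{p+2s}=\delta_{0,s}$ for $0\le s<\alpha$. Every choice of coefficients proposed in [1] satisfies it for some $\alpha\ge1$, including the choice $L=\beta_1=C_1^{(p)}=1$. The highest order discussed in [1], namely $\mathcal O(\|\mathbf h\|^{2L})$, is obtained whenever the $\beta_\ell^2$ are distinct and nonzero. The next result shows that the range of $\alpha$ cannot be enlarged.

**Proposition 1.** *Assume (A1) and $\mathbb E\|\mathbf X'\|<\infty$. Suppose that (5) holds for $f(\mathbf y)=\cos(y_1-x_1)$, with an integer $\alpha\ge1$ and coefficients that do not depend on $\mathbf h$. Then $\alpha\le m$.*

*Proof.* See Appendix D. $\square$

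### 3.2. Statistical properties of the emulators

The results of this subsection are by-products. They give the parametric rate of [1], with constants that differ from those of [1, Theorems 2 and 3].

Fix $d_0\in\{1,\dots,d\}$. The emulator $\widehat f_N(\mathbf x)$ is the average of $N$ independent copies of
$$
\sum_{p=1}^{d_0}A_p\,\mathbf e_p(\mathbf R),\qquad A_p:=\sum_{\ell=1}^LC_\ell^{(p)}f(\mathbf X'+\beta_\ell\mathbf h\mathbf V).
$$
Its target is $f^c_{d_0}:=\sum_{0<|w|\le d_0}f_w$. This equals $f^c$ when $d_0=d$, or when $f$ has no interaction of order above $d_0$. Put $\Gamma_{p,r}:=\sum_\ell|C_\ell^{(p)}\beta_\ell^r|$.

**Corollary 1 (bias).** *Assume (A1), (4), $|V_k|\le\xi$ for all $k$, and $f\in\mathcal H_0\cap\mathcal H_{2\alpha}$. Then*
$$
\big|\mathbb E[\widehat f_N(\mathbf x)]-f^c_{d_0}(\mathbf x)\big|\le M_{2\alpha}\,(\xi\|\mathbf h\|)^{2\alpha}\sum_{p=1}^{d_0}\binom dp2^p\,\Gamma_{p,p+2\alpha}.
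$$

*Proof.* See Appendix E. $\square$

This bound depends neither on $\mathbf x$ nor on the input distribution. When $h_k=h$, a small enough $\xi$ brings it below $h^{2\alpha}$, so the bias is dimension-free in the sense of [1].

**Corollary 2 (mean squared error).** *Let $L=d_0+1$, and let $C_\ell^{(p)}$ be the coefficient of $t^p$ in $\prod_{j\ne\ell}(t-\beta_j)/(\beta_\ell-\beta_j)$. Assume (A1), $|V_k|\le\xi$ and $h_k=h$ for all $k$, $\nu:=\max_k\mathbb E[E_k^2]<\infty$, and $f\in\mathcal H_n$ for $0\le n\le\max(2,d_0)$. Then*
$$
\operatorname{Var}\big[\widehat f_N(\mathbf x)\big]\le\frac1N\left(\sum_{p=1}^{d_0}\frac{M_p\Gamma_{p,p}}{\sqrt{p!}}\Big(\frac{d\,\xi\sqrt\nu}{\sigma}\Big)^p\right)^2 .
$$
*If moreover $h=\mathcal O(N^{-1/4})$, then $\mathbb E\big[(\widehat f_N(\mathbf x)-f^c_{d_0}(\mathbf x))^2\big]=\mathcal O(N^{-1})$.*

*Proof.* See Appendix E. $\square$

## 4. Conclusion

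Up to the factor $t^{|w|}$, each term of Lamboni's surrogate is an ordinary ANOVA component of the smoothed function $\mathbf y\mapsto\mathbb E[f(\mathbf y+t\mathbf h\mathbf V^w)]$. The surrogate theorem says that extrapolation removes this smoothing. Since no remainder is ever divided by $\prod_{k\in w}h_k$, the required smoothness does not grow with $d$, and the bandwidths need not be comparable.

## Appendix A. Proof of Lemma 1

We drop the index $k$. The function $G(y)-\mathbf 1_{[y\ge x]}=\mathbb E[\mathbf 1_{[X'\le y]}-\mathbf 1_{[x\le y]}]$ vanishes outside the interval in (A1). By Fubini's theorem,
$$
\mathbb E[E\,\psi'(X')]=\mathbb E\int\psi'(y)\big(\mathbf 1_{[X'\le y]}-\mathbf 1_{[x\le y]}\big)\,dy=\mathbb E[\psi(x)-\psi(X')],
$$
which is (1).

Since $\mathbb E[V]=0$, we may define
$$
q(v):=\sigma^{-2}\,\mathbb E[V\mathbf 1_{[V>v]}]=-\sigma^{-2}\,\mathbb E[V\mathbf 1_{[V\le v]}].
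$$
Using the first form for $v\ge0$ and the second for $v<0$, we see that $q\ge0$ and, by Fubini's theorem, that
$$
\mathbb E[V\psi(V)]=\mathbb E\Big[V\int_0^V\psi'(v)\,dv\Big]=\sigma^2\int\psi'(v)\,q(v)\,dv .
$$
The choice $\psi(v)=v^{j+1}$ gives $\int v^jq(v)\,dv=\mathbb E[V^{j+2}]/((j+1)\sigma^2)$. So $q$ is a probability density with finite moments and vanishing odd moments. Any $V^*$ with density $q$ satisfies (2). $\square$

## Appendix B. Proof of Lemma 2

First let $f(\mathbf y)=\prod_k\varphi_k(y_k)$, where each $\varphi_k$ is the indicator of a bounded interval. Let $\Phi_k$ be a primitive of $\varphi_k$, and put $s_k:=th_k$. The left side of (3) exists, because $\mathbb E[\varphi_k(X_k'+s_kV_k)|E_k|\mid V_k]\le\int\varphi_k$. By independence, it is a product over $k$.

For $k\notin w$, the factor is $\mathbb E[\varphi_k(X_k'+s_kV_k)]$. For $k\in w$, apply (1) given $V_k$, and then (2) given $X_k'$:
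$$
\begin{aligned}
\mathbb E[\varphi_k(X_k'+s_kV_k)R_k]
&=\frac1{h_k\sigma^2}\,\mathbb E\big[V_k\{\Phi_k(x_k+s_kV_k)-\Phi_k(X_k'+s_kV_k)\}\big]\\
&=t\,\big\{\mathbb E[\varphi_k(x_k+s_kV_k^*)]-\mathbb E[\varphi_k(X_k'+s_kV_k^*)]\big\}.
\end{aligned}
$$
Multiplying out the $d$ factors gives (3).

For general $f$, write $R_w=R_w^+-R_w^-$ and move every term of (3) with a negative sign to the other side. Each side is then the integral of $f$ against a positive measure. We have just shown that these two measures are finite and equal on bounded boxes, so they coincide. $\square$

## Appendix C. Proof of Theorem 1

*Coefficients.* Relabel the nodes so that $\beta_1^2,\dots,\beta_\alpha^2$ are distinct and nonzero. Set
$$
C_\ell^{(p)}:=\beta_\ell^{-p}\prod_{j\le\alpha,\ j\ne\ell}\frac{\beta_j^2}{\beta_j^2-\beta_\ell^2}\quad(\ell\le\alpha),\qquad C_\ell^{(p)}:=0\quad(\ell>\alpha).
$$
Then (4) is Lagrange's interpolation formula evaluated at $0$.

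*Extrapolation.* Now take any coefficients satisfying (4). Fix $w\ne\emptyset$ and put $a_\ell:=C_\ell^{(|w|)}\beta_\ell^{|w|}$. For each $\mathbf y$, the polynomial $t\mapsto\mathbb E[T_{\mathbf y}(t\mathbf h\mathbf V^w)]$ has degree less than $2\alpha$ and constant term $T_{\mathbf y}(\mathbf 0)=f(\mathbf y)$. It is even, because the coordinates of $\mathbf V^w$ are independent with vanishing odd moments. So (4) gives $\sum_\ell a_\ell\,\mathbb E[T_{\mathbf y}(\beta_\ell\mathbf h\mathbf V^w)]=f(\mathbf y)$. Definition 1 then yields
$$
\Big|\sum_\ell a_\ell\,\mathbb E[f(\mathbf y+\beta_\ell\mathbf h\mathbf V^w)]-f(\mathbf y)\Big|\le K_w\,(1+\|\mathbf y\|)^\kappa\,\|\mathbf h\|^{2\alpha},\tag{6}
$$
where $K_w:=M\sum_\ell|a_\ell|\,\mathbb E\big[\|\beta_\ell\mathbf V^w\|^{2\alpha}(1+\|\beta_\ell\mathbf V^w\|)^\kappa\big]<\infty$.

The growth bound on $f$ ensures that the expectations on the right of (3) exist. Apply (6) at $\mathbf y=\mathbf Y^u$, which is independent of $\mathbf V^w$, and take expectations. Lemma 2 with $t=\beta_\ell$ gives
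$$
\sum_\ell C_\ell^{(|w|)}\,\mathbb E\big[f(\mathbf X'+\beta_\ell\mathbf h\mathbf V)R_w\big]=f_w(\mathbf x)+\mathcal O\big(\|\mathbf h\|^{2\alpha}\big).\tag{7}
$$

*Summation.* In the sum of $f_w(\mathbf x)$ over all $w$, the term $\mathbb E[f(\mathbf Y^u)]$ has coefficient $\sum_{w\supseteq u}(-1)^{|w|-|u|}$. This is $1$ if $u=\{1,\dots,d\}$ and $0$ otherwise, so the sum equals $f(\mathbf x)$. Since $f_\emptyset=\mathbb E[f(\mathbf X')]$, adding (7) over $w\ne\emptyset$ gives (5). $\square$

## Appendix D. Proof of Proposition 1

Take $h_k=h$ for all $k$. Since $f$ depends only on $y_1$ and $\mathbb E[R_k]=0$, only $w=\{1\}$ contributes. By Lemma 2, the double sum in (5) equals $\sum_\ell C_\ell^{(1)}\beta_\ell F(\beta_\ell h)$, where
$$
F(s):=\mathbb E\big[\cos(sV_1^*)-\cos(X_1'-x_1+sV_1^*)\big].
$$
The function $F$ is smooth, and $F(0)=f^c(\mathbf x)>0$ because $X_1'$ has a density. Also, $F^{(2j)}(0)=(-1)^j\,\mathbb E[(V_1^*)^{2j}]\,F(0)\ne0$ for all $j$. Comparing the coefficients of $h^{2j}$ in (5) for $j<\alpha$ forces (4) with $p=1$.

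If $\alpha>m$, take $P(\tau)=\prod_b(\tau-b)$, where $b$ runs over the $m$ distinct nonzero values of $\beta_\ell^2$. The left side of (4) is then zero while $P(0)\ne0$, a contradiction. $\square$

## Appendix E. Proofs of Corollaries 1 and 2

*Corollary 1.* The density $q$ of Appendix A vanishes outside $[-\xi,\xi]$, so $\|\mathbf h\mathbf V^w\|\le\xi\|\mathbf h\|$. For $|w|=p$, the right side of (6) can therefore be replaced by $M_{2\alpha}\Gamma_{p,p+2\alpha}(\xi\|\mathbf h\|)^{2\alpha}$. The error in (7) is at most $2^p$ times this quantity. Summing over $0<|w|\le d_0$ gives the bound.

*Corollary 2.* Interpolating $t^r$ at the nodes shows that $\sum_\ell C_\ell^{(p)}\beta_\ell^r=\delta_{p,r}$ for $0\le r\le d_0$. Hence the $C_\ell^{(p)}$ annihilate polynomials of degree less than $p$, and $f\in\mathcal H_p$ gives
$$
|A_p|\le M_p\Gamma_{p,p}\,(h\xi\sqrt d)^p .
$$
The $R_k$ are independent and centered, so the $R_w$ are orthogonal and
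$$
\mathbb E[\mathbf e_p(\mathbf R)^2]=\sum_{|w|=p}\mathbb E[R_w^2]\le\frac{d^p}{p!}\Big(\frac{\nu}{h^2\sigma^2}\Big)^p .
$$
Minkowski's inequality yields the variance bound. Finally, (4) holds with $\alpha=1$ for $p\le d_0$, which is all that Corollary 1 uses. The squared bias is therefore $\mathcal O(h^4)=\mathcal O(N^{-1})$. $\square$
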